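\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf The minimal data rate for almost sure stabilization of a scalar linear system by $\alpha$-stable noise via discrete-time feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} The unstable equation $dx(t)=\theta x(t)dt$, $\theta>0$, can be stabilized by noise whose intensity is proportional to an exact sample of the state. We determine how little information about the state is enough. The controlled system is $dx(t)=\theta x(t)dt+u(t)dZ(t)$, where $Z$ is strictly $\alpha$-stable with $1<\alpha\le 2$. The control is held constant over periods of length $\tau$ and is computed from symbols sent by a possibly randomized sensor. Let $R(\tau)$ be the infimum of the entropy of these symbols per unit time over all almost surely exponentially stabilizing schemes. We prove that $R(\tau)>\theta$ for every $\tau$, and that $R(\tau)/\theta-1$ has exact order $1/\log\frac1{\theta\tau}$ as $\tau\to0$. For symmetric noise, including Brownian motion, we identify the sharp constant by a variational formula. Thus noise alone approaches the limit $\theta$ of the classical data-rate theorem, but coming within a factor $1+\eps$ takes a sampling frequency exponential in $1/\eps$. Quantized proportional feedback with a bounded gain of fixed sign needs a rate of at least $\alpha\theta-o(1)$ as $\tau\to0$.

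\section{Introduction}

A controller cannot stabilize an unstable system without a steady supply of information. The simplest example is
\begin{align*}
\dot x(t)=\theta x(t)+u(t),\qquad \theta>0,
\end{align*}
with an unknown initial state. By the data-rate theorem, this system can be stabilized if the controller receives more than $\theta$ nats per unit time, and cannot be if it receives less (see, e.g., Nair and Evans \cite{NE}, Tatikonda and Mitter \cite{TM}). The threshold is the same for every sampling period, because the controller can subtract its estimate of the state. Stochastic feedback has no such option. In $dx(t)=\theta x(t)dt+bx(t)dB(t)$, where $B$ is a Brownian motion, the control only sets the intensity of a centred noise. Nevertheless, almost every path tends to zero when $b^2>2\theta$ (see, e.g., Mao \cite{Mao07}).

To reduce the cost of observation, Mao \cite{Mao16} replaced $x(t)$ in the noise term by the most recent sample and proved stability for small sampling periods $\tau$. Wen et al. \cite{Wen} recently found the exact range of admissible periods for this scalar Brownian system when $b^2>2\theta$. Zhang \cite{Zhang} considered the heavy-tailed system
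\begin{align}\label{zhang}
dx(t)=\theta x(t)dt+b\,x(\lfloor t/\tau\rfloor\tau)\,dZ(t),
\end{align}
where $Z$ is a possibly skewed $\alpha$-stable process with $1<\alpha<2$, and gave a condition on $b$ for almost sure exponential stability at small $\tau$.\footnote{The skewness factor in that condition should read $1+\beta\operatorname{sgn}(b)\tan^2\frac{\pi\alpha}{2}$, because the sine term of $\partial_\tau f$ in the proof of \cite[Lemma 3.2]{Zhang} should have a plus sign. Nothing below depends on the condition.} For exact scalar samples and arbitrary feedback laws, the largest tolerable growth per sample is described by the control capacity of Ranade and Sahai \cite{RS}.

The feedback in \eqref{zhang} still uses a real number, and hence infinitely much information, in every period. Finite data rates have been studied under a random open-loop gain (Kostina et al. \cite{KPRR}) and under worst-case uncertainty in the input coefficient (Okano and Ishii \cite{OI}). In those models the controller can push the state in a chosen direction. We know of no data-rate theorem for control that acts only through centred noise.

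In this paper we ask how far the information used by \eqref{zhang} can be reduced. We consider
\begin{align}\label{model}
dx(t)=\theta x(t)dt+u_k\,dZ(t),\qquad k\tau<t\le(k+1)\tau,\qquad x(0)=x_0,
\end{align}
where $Z$ is strictly $\alpha$-stable, $1<\alpha\le2$, and $u_k$ is any function of the symbols received from a sensor. The location parameter of $Z$ is zero, since otherwise the control would also enter the drift. Let $R(\tau)$ be the infimum of the entropy rates of the symbols that permit almost sure exponential stabilization (Definition \ref{def:scheme}). Theorem \ref{thm:main} shows that, for every skewness, $R(\tau)>\theta$ for all $\tau$ and
\begin{align*}
\frac{R(\tau)}{\theta}-1\asymp\frac{1}{\log\frac1{\theta\tau}}\qquad(\tau\to0).
\end{align*}
For symmetric noise it gives the sharp expansion
\begin{align}\label{expansion}
R(\tau)=\theta\left(1+\frac{\kappa_\alpha+o(1)}{\log\frac1{\theta\tau}}\right),
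\end{align}
with $\kappa_\alpha$ defined in \eqref{kappa}. We show that $\kappa_\alpha\ge1$, that $\kappa_2<3.56$, and that $\kappa_\alpha\to\infty$ as $\alpha\downarrow1$. Theorem \ref{thm:prop} shows that rounding the samples in \eqref{zhang} towards zero cannot reach the limit $\theta$: for fixed $b$ it needs a rate of at least $\alpha\theta-o(1)$.

The upper bound comes from waiting for a lucky sample. A walk of $n$ steps of size $n^{-1/\alpha}$ has a fair chance of landing within $O(1/n)$ of the origin, and naming that step costs about $\log n$ nats. We combine this with zooming, as in Brockett and Liberzon \cite{BL}, and with a regeneration step of the kind introduced by Nummelin \cite{Num}. For the lower bound, the usual volume argument \cite{NE,TM} gives only $R(\tau)\ge\theta$. We show that each trip to the origin lowers the joint density of the state and the symbols by a definite amount, and that a trip of $n$ samples reduces $\log|e^{-\theta t}x(t)|$ by at most about $\log n$. The difficulty is that an arbitrary scheme does not split into such trips. It is overcome by the induction in Lemma \ref{lem:induction}.

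\section{Preliminaries}

This section fixes the model and defines the constant $\kappa_\alpha$. Logarithms are natural, $H$ denotes Shannon entropy, and $\inf\emptyset=\infty$. The letter $C$ denotes constants that depend only on $\alpha$ and $\beta$.

\begin{definition}
Let $\alpha\in(1,2]$ and $\beta\in[-1,1]$, with $\beta=0$ if $\alpha=2$, and put $\widetilde\beta=\beta\tan\frac{\pi\alpha}{2}$. Throughout, $Z$ is a c\`adl\`ag L\'evy process with
\begin{align*}
\E e^{izZ(t)}=\exp\{-t|z|^\alpha(1-i\widetilde\beta\operatorname{sgn}z)\}.
\end{align*}
The density of $Z(t)$ is $p_t=p_t^\beta$, and $p_0$ is the unit mass at $0$. For $\alpha=2$ we have $Z=\sqrt2B$.
\end{definition}

\begin{lemma}[see Sato \cite{Sato}, Zolotarev \cite{Zol}]\label{lem:density}
We have $p_t^\beta(y)=t^{-1/\alpha}p_1^\beta(t^{-1/\alpha}y)$. The function $p_1^\beta(y)$ is strictly positive and continuous on $\{(\beta,y)\in[-1,1]\times\mathbb R\}$, and $p_1^\beta(y)\le C(1+|y|)^{-1-\alpha}$. The density $p_1^0$ is even and nonincreasing on $[0,\infty)$.
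\end{lemma}

Fourier inversion and one integration by parts bound $|y|p_t^\beta(y)$ uniformly in $t,y,\beta$. So there is $C_0\ge1$ such that
\begin{align}\label{C0}
p_t^{\beta'}(y)\le C_0\qquad\text{for all } t>0,\ |y|\ge\tfrac12,\ |\beta'|\le1.
\end{align}

\begin{definition}\label{def:scheme}
A \emph{scheme} consists of a sensor and a controller. At time $k\tau$, $k\ge1$, the sensor sends a symbol $m_k$ from a countable alphabet. This symbol is a measurable function of $x(0),x(\tau),\dots,x(k\tau)$ and of a private random variable independent of $Z$. The control $u_k$ in \eqref{model} is a function of the word $m^k=(m_1,\dots,m_k)$, where $m^0$ is empty. We let $R(\tau)$ be the infimum of the numbers $R$ for which a single scheme satisfies, for every $x_0\in\mathbb R$,
\begin{align*}
\limsup_{t\to\infty}\frac1t\log|x(t)|<0\quad\text{a.s.},\qquad \limsup_{K\to\infty}\frac{H(m^K)}{K\tau}\le R.
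\end{align*}
\end{definition}

Put $y(t)=e^{-\theta t}x(t)$, $y_k=y(k\tau)$ and $s_\tau=(\int_0^\tau e^{-\alpha\theta s}ds)^{1/\alpha}\le\tau^{1/\alpha}$. Then
\begin{align}\label{rec}
y_{k+1}=y_k+v_k\xi_k,\qquad v_k=s_\tau e^{-\theta k\tau}u_k,
\end{align}
where the variables $\xi_k=s_\tau^{-1}\int_{k\tau}^{(k+1)\tau}e^{-\theta(s-k\tau)}dZ(s)$ are independent copies of $\xi=Z(1)$.

\begin{definition}
A \emph{protocol of horizon $K$} is the recursion $y_{k+1}=y_k+v_k\xi_k$, run up to a stopping time $\rho\le K$ of the symbols, with the following properties. The state $y_0$ is integrable and independent of the $\xi_k$. Each $v_k$ is a bounded function of $m^k$. Each $m_k$ is drawn from a distribution that depends only on $(m^{k-1},y_k)$. Finally, $H(m^\rho)<\infty$. The possible values of $m^\rho$ are called \emph{final words}.
\end{definition}

The restriction on $m_k$ loses nothing. Indeed, replace a general sensor by one that draws $m_k$ from its conditional law given $(m^{k-1},y_k)$. By induction the law of each pair $(m^k,y_k)$ is unchanged, and hence so is the law of $(m^\rho,y_\rho)$.

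For a word $\nu$ of length $k$ that can occur in a protocol, set
\begin{align*}
q_\nu(dy)=\PP(m^k=\nu,\ y_k\in dy),\qquad S(\nu)=\sum_{j<k}|v_j|^\alpha,
\end{align*}
where the $v_j$ are the values determined by $\nu$. We identify measures with their densities. If $\nu$ is not final, then $\sum_m q_{\nu m}$ is the convolution of $q_\nu$ with the law of $v_k\xi$. For constant $v_j$, the sum $\sum_{j<k}v_j\xi_j$ has the law $p^{\beta'}_{S(\nu)}$ for some $|\beta'|\le1$. Therefore
\begin{align}\label{dom}
q_\nu\le \operatorname{Law}(y_0)*p^{\beta'}_{S(\nu)}.
\end{align}
A bound of the same form holds for $\sum_mq_{\nu m}$, since $\nu$ also determines $v_k$.

\begin{definition}
Let $F(t)=\PP(|Z(t)|\le\frac12)$. Let $\chi(t)=p_t(0)=p_1(0)t^{-1/\alpha}$ for $t>0$, and $\chi(t)=0$ for $t\le0$. A finite measure $\mu$ on $[0,\infty)$ is \emph{admissible} if $\chi*\mu\le F$ on $[0,\infty)$. In that case put
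\begin{align*}
I(\mu)=\int\log\frac{1}{F(t)-(\chi*\mu)(t)}\,\mu(dt)\in[0,\infty].
\end{align*}
For $\beta=0$ we define
\begin{align}\label{kappa}
\kappa_\alpha=\inf\{I(\mu):\ \mu\text{ is an admissible probability measure}\}.
\end{align}
\end{definition}

To interpret this, start the process uniformly on $[-\frac12,\frac12]$ and remove mass $\mu(dt)$ at the origin during $dt$. Then $F-\chi*\mu$ is the density that remains at the origin.

\section{The minimal data rate}

Lemmas \ref{lem:trip} and \ref{lem:induction} give the lower bound, and Lemmas \ref{lem:search}--\ref{lem:approx} give the upper bound.

\begin{lemma}\label{lem:trip}
There are $\kappa>0$, $M>0$ and $\delta\in(0,\frac12]$ with the following property. For every protocol in which $y_0$ has a density bounded by $1$, and every event $\mathcal N\subset\{|y_\rho|\le\delta\}$,
\begin{align}\label{trip}
\E\Big[\one_{\mathcal N}\log\frac1{g(m^\rho)}\Big]+M\,\PP(\mathcal N^c)\ge\kappa,\qquad g(\nu):=\operatorname*{ess\,sup}_{|y|\le\delta}q_\nu(y).
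\end{align}
If $\beta=0$, then such $M$ and $\delta$ exist for every $\kappa\in(0,\kappa_\alpha)$.
\end{lemma}

\begin{proof}
Let $f_0\le1$ be the density of $y_0$, and let $S=S(m^\rho)$. By \eqref{dom}, $g\le1$.

\emph{General $\beta$.} Take $\delta=\frac1{16}$. For $t_0>0$ put
\begin{align*}
\Delta=\sum_{k<\rho}v_k\xi_k\,\one\Big\{\sum_{j\le k}|v_j|^\alpha\le t_0\Big\}.
\end{align*}
Add the terms one at a time, condition on the past, and use $|e^{-\zeta}-1|\le|\zeta|$ for $\Re\zeta\ge0$. This gives $|\E e^{iz\Delta}-1|\le(1+|\widetilde\beta|)|z|^\alpha t_0$. By the truncation inequality $\PP(|\Delta|\ge2/a)\le a^{-1}\int_{-a}^a(1-\Re\E e^{iz\Delta})dz$, we can fix $t_0$, independently of the protocol, so that $\PP(|\Delta|\ge\frac1{16})\le\frac14$. On $\{S\le t_0\}$ we have $y_\rho=y_0+\Delta$. Hence
\begin{align*}
\PP(\mathcal N,\ S\le t_0)\le\PP(|y_0|\le\tfrac18)+\tfrac14\le\tfrac12.
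\end{align*}
Let $c_0=\min\{p^{\beta'}_{t_0}(z):|z|\le1,\ |\beta'|\le1\}>0$. For every $y$,
\begin{align*}
1-(f_0*p_{t_0}^{\beta'})(y)\ge c_0\int_{-1}^1(1-f_0(y-z))dz\ge c_0 .
\end{align*}
By \eqref{dom} and the semigroup property, $g(\nu)\le1-c_0$ whenever $S(\nu)>t_0$. Thus \eqref{trip} holds with $M=c_0$ and $\kappa=c_0/2$.

\emph{The case $\beta=0$.} For every $t\ge0$ we have, almost everywhere,
\begin{align}\label{firstpass}
\sum_{\nu\text{ final},\ S(\nu)\le t}q_\nu*p_{t-S(\nu)}\le f_0*p_t\le F(t).
\end{align}
For the first inequality, let $\nu'$ be any word with $S(\nu')\le t$. The part of the sum over extensions of $\nu'$ is at most $q_{\nu'}*p_{t-S(\nu')}$. This follows by backward induction on the length of $\nu'$, since the words $\nu'm$ share one value $S'$ of $S$ and $\sum_mq_{\nu'm}=q_{\nu'}*p_{S'-S(\nu')}$. The second inequality holds because $f_0\le1$, $\int f_0=1$, and $p_t$ is even and unimodal.

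Let $\mu(dt)=\PP(\mathcal N,\ S\in dt)$ and $\chi_\delta(t)=p_t(2\delta)\one_{\{t>0\}}$. At a point $|y|\le\delta$, the terms of \eqref{firstpass} with $S(\nu)<t$ add up to
\begin{align*}
\E[p_{t-S}(y-y_\rho);\ S<t]\ge(\chi_\delta*\mu)(t).
\end{align*}
It follows that $\chi_\delta*\mu\le F$, and that $g(\nu)\le(F-\chi_\delta*\mu)(S(\nu))$ for every final word $\nu$.

Let $\kappa<\kappa_\alpha$, and suppose that \eqref{trip} fails with $M=j$ and $\delta=1/j$ for every $j\ge2$. We obtain subprobability measures $\mu_j$ with $\chi_{1/j}*\mu_j\le F$ and
\begin{align*}
\int\log\frac1{F-\chi_{1/j}*\mu_j}\,d\mu_j+j\big(1-\mu_j([0,\infty))\big)\le\kappa .
\end{align*}
Their masses tend to $1$. They are tight, because $\int\log(1/F)d\mu_j\le\kappa$ and $F(t)\to0$ as $t\to\infty$. So a subsequence converges weakly to a probability measure $\mu$.

Fix $\delta>0$. Then $\chi_\delta\le\chi_{1/j}$ for large $j$. By Lemma \ref{lem:density}, $\chi_\delta$ is bounded and uniformly continuous on $\mathbb R$, so $\chi_\delta*\mu_j\to\chi_\delta*\mu$ locally uniformly along the subsequence. Hence $\chi_\delta*\mu\le F$ and, for every $L>0$,
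\begin{align*}
\int\min\Big\{L,\log\frac1{F-\chi_\delta*\mu}\Big\}d\mu\le\kappa .
\end{align*}
Let $L\uparrow\infty$ and $\delta\downarrow0$. Since $\chi_\delta\uparrow\chi$, monotone convergence shows that $\mu$ is admissible and $I(\mu)\le\kappa<\kappa_\alpha$. This is a contradiction.
\end{proof}

The next lemma charges a price $\lambda$ for each sample. It shows that each unit of decrease of $\log|y|$ then costs at least $1+\eps$.

\begin{lemma}\label{lem:induction}
Let $\kappa$ be as in Lemma \ref{lem:trip} and let $0<\kappa'<\kappa$. There are $A,A_0,\lambda_0>0$ such that, for $0<\lambda<\lambda_0$ and $\eps=\kappa'/\log(1/\lambda)$, the cost
\begin{align*}
J=H(m^\rho)+\lambda\,\E\rho+(1+\eps)\E\log|y_\rho|
\end{align*}
of every protocol satisfies the following bounds.

(a) If $y_0$ has a density bounded by $1/w$, then $J\ge(1+\eps)\log w-A$.

(b) If $y_0$ is a nonzero constant, then $J\ge(1+\eps)\log|y_0|-A-A_0$.
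\end{lemma}

\begin{proof}
Since $y_\rho$ is integrable, $J$ is well defined in $[-\infty,\infty)$. Take $M,\delta$ from Lemma \ref{lem:trip} and set
\begin{align*}
A_0&=\kappa+\log C_0,& D&=M+1+A_0+2\log(1/\delta),\\
C_1&=2C_0e^D,& A&=M+2(1+\log C_1).
\end{align*}
Choose $\lambda_0\le\frac12$ so small that $\eps C_1\le1$ and $\eps A_0\le\kappa-\kappa'$. In particular, $\eps\le1$.

We prove (a) and (b) together by induction on the horizon $K$. By scaling, assume $w=1$ in (a) and $|y_0|=1$ in (b). In both cases \eqref{C0} and \eqref{dom} give
\begin{align}\label{nearzero}
q_\nu\le C_0\quad\text{and}\quad\sum_mq_{\nu m}\le C_0\qquad\text{on }[-\tfrac12,\tfrac12].
\end{align}
Let $P_k$ be the probability of the word $m^k$ that was actually sent. Let $\sigma$ be the first $k\le\rho$ with $P_k<e^{-D}$, and let $\sigma=\rho$ if there is none. Split the sample space into
\begin{align*}
\mathcal E=\{P_\sigma\ge e^{-D}\},\qquad \mathcal N=\mathcal E^c\cap\{|y_\sigma|\le\delta\},\qquad \mathcal D=\mathcal E^c\cap\{|y_\sigma|>\delta\}.
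\end{align*}
On $\mathcal E$ we have $\sigma=\rho$, and on $\mathcal E^c$ we have $\sigma\ge1$. If $K=0$, then $\mathcal E$ is certain and the argument below needs no induction hypothesis.

Let $\mathcal G$ be the $\sigma$-algebra generated by $m^\sigma$, $\one_{\mathcal N}$ and $y_\sigma\one_{\mathcal D}$. Given $\mathcal G$, what happens after time $\sigma$ is again a protocol, of horizon at most $K-1$ on $\mathcal E^c$. Denote its cost by $J'$. By the chain rule, and because conditioning does not increase entropy,
\begin{align}\label{chain}
J\ge\E\big[\log(1/P_\sigma)+J'\big]+\lambda\,\E\sigma .
\end{align}
We bound the bracket on each of the three events.

On $\mathcal E$, \eqref{nearzero} gives $\PP(|y_\sigma|\le s\mid\mathcal G)\le C_1s$ for $s\le\frac12$. Hence $\E[\log|y_\sigma|\mid\mathcal G]\ge-1-\log C_1$, and
\begin{align}\label{onE}
\log(1/P_\sigma)+J'\ge M-A .
\end{align}
On $\mathcal D$, the induction hypothesis (b) gives
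\begin{align}\label{onD}
\log(1/P_\sigma)+J'\ge D+2\log\delta-A-A_0=M+1-A .
\end{align}
On $\mathcal N$, write $g=g(m^\sigma)$ as in \eqref{trip} and $r=\PP(\mathcal N\mid m^\sigma)$. The conditional density of $y_\sigma$ is at most $g/(rP_\sigma)$. We apply (a), and we also apply (b) after conditioning further on $y_\sigma$. This gives
\begin{align*}
J'\ge(1+\eps)\log\frac{rP_\sigma}{g}-A,\qquad J'\ge(1+\eps)\E[\log|y_\sigma|\mid\mathcal G]-A-A_0 .
\end{align*}
Averaging these bounds with weights $\frac1{1+\eps}$ and $\frac\eps{1+\eps}$, we obtain
\begin{align}\label{onN}
\log(1/P_\sigma)+J'\ge\log r+\log(1/g)+\eps\,\E[\log|y_\sigma|\mid\mathcal G]-A-\eps A_0 .
\end{align}
Since $r\log r\ge r-1$, we have $\E[\one_{\mathcal N}\log r]=\E[\one_{\mathcal E^c}\,r\log r]\ge-\PP(\mathcal D)$. Combining \eqref{chain}--\eqref{onN} yields
\begin{align}\label{combined}
J\ge\E\Big[\one_{\mathcal N}\log\frac1g\Big]+M\PP(\mathcal N^c)-\eps\,\E\Big[\one_{\mathcal N}\log\frac1{|y_\sigma|}\Big]+\lambda\E\sigma-A-\eps A_0 .
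\end{align}

For $k\ge1$, the event $\{\sigma\ge k\}$ is a disjoint union of events $\{m^{k-1}=\nu\}$, each of probability at least $e^{-D}$. By the second bound in \eqref{nearzero},
\begin{align*}
\PP(\sigma\ge k,\ |y_k|\le s)\le C_1s\,\PP(\sigma\ge k),\qquad s\le\tfrac12 .
\end{align*}
Summing over $k$ gives $\PP(\mathcal N,\ |y_\sigma|\le s)\le C_1s\,\E\sigma$. Consequently,
\begin{align*}
\E\Big[\one_{\mathcal N}\log\frac1{|y_\sigma|}\Big]\le\log\frac1\lambda+\int_0^\lambda\PP(\mathcal N,\ |y_\sigma|\le s)\frac{ds}s\le\log\frac1\lambda+C_1\lambda\,\E\sigma .
\end{align*}
Insert this into \eqref{combined}. By the choice of $\eps$ and $\lambda_0$,
\begin{align*}
J\ge\E[\one_{\mathcal N}\log(1/g)]+M\PP(\mathcal N^c)-\kappa-A .
\end{align*}
In case (a), Lemma \ref{lem:trip} applied to the protocol stopped at $\sigma$ gives $J\ge-A$. In case (b), $g\le C_0$ gives $J\ge-A-A_0$. This closes the induction.
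\end{proof}

We turn to the construction. A \emph{profile} is a pair $(\phi,T)$, where $T\ge1$ is an integer and $\phi\ge0$ is continuous with compact support in $(0,T)$, such that
\begin{align*}
\eta:=1-\int\phi\in(0,1),\qquad f:=F-\chi*\phi>0\ \text{ on }[0,T].
\end{align*}
We write $I(\phi)=\int\phi\log(1/f)$. Any sufficiently small positive multiple of a bump function gives a profile.

\begin{lemma}\label{lem:search}
Fix a profile and $\gamma\in(0,1)$. For $1\le j\le nT$ put
\begin{align*}
t_j=j/n,\qquad a_j=\phi(t_j)/n,\qquad g_j=\gamma f(t_j),\qquad w_j=a_j/g_j .
\end{align*}
Let $y_0$ be uniform on $[-\frac12,\frac12]$ and let $y_{j+1}=y_j+n^{-1/\alpha}\xi_j$. For all large $n$ there is a randomized stopping rule that stops at step $j$ with probability $a_j$, and such that, given this event, $y_j$ is uniform on $W_j=[-w_j/2,w_j/2]$.
\end{lemma}

\begin{proof}
Define
\begin{align*}
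Q_j=\one_{[-1/2,1/2]}*p_{t_j}-\sum_{i<j}g_i\one_{W_i}*p_{t_j-t_i}.
\end{align*}
Since $f$ is continuous and positive, $\max_jw_j=O(1/n)$. Let $a_j>0$ and $y\in W_j$. Then $t_j$ is bounded away from zero, so the first term of $Q_j(y)$ is $F(t_j)+O(1/n)$. For $z\in W_i$ and $i<j$, we have $|y-z|(t_j-t_i)^{-1/\alpha}=O(n^{1/\alpha-1})$, which tends to zero because $\alpha>1$. Hence the sum equals
\begin{align*}
(1+o(1))\,\frac1n\sum_{i<j}\phi(t_i)\chi(t_j-t_i).
\end{align*}
The terms with $t_j-t_i\le s$ contribute at most $\|\phi\|_\infty\int_0^s\chi$ to this Riemann sum, and $\chi$ is uniformly continuous on $[s,T]$. So the sum is $(\chi*\phi)(t_j)+o(1)$. Therefore, uniformly over $j$ with $a_j>0$,
\begin{align}\label{Qj}
Q_j=f(t_j)+o(1)\quad\text{on }W_j .
\end{align}
In particular, $Q_j\ge g_j$ on $W_j$ for large $n$. The rule is to stop at such a step $j$ with probability $g_j/Q_j(y_j)$ if $y_j\in W_j$, and otherwise to continue. Since $Q_{j+1}=(Q_j-g_j\one_{W_j})*p_{1/n}$, induction shows that $Q_j$ is the density of $y_j$ on the event of no earlier stop. The density of $y_j$ on the event of a stop at step $j$ is therefore $g_j\one_{W_j}$.
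\end{proof}

\begin{lemma}\label{lem:scheme}
For every profile,
\begin{align*}
\limsup_{\tau\to0}\Big(\frac{R(\tau)}\theta-1\Big)\log\frac1{\theta\tau}\le\frac{I(\phi)+C\eta\log(eT/\eta)}{1-\eta}.
\end{align*}
\end{lemma}

\begin{proof}
We describe a scheme in terms of \eqref{rec}. Both parties keep a number $w>0$, which is a function of the symbols sent so far. Put $c=\theta\tau$ and $n=\lceil1/c\rceil$, and fix $\gamma\in(0,1)$.

\emph{Reset.} A reset is a sequence of rounds of two steps each. In the first step $v=0$. The sensor sends the least integer $i\ge0$ with $|y|\le e^iw$, and $w$ is replaced by $e^iw$. In the second step $v=w$, so the state becomes $y'=y+w\xi$. Let $c_1=\min_{|z|\le3/2}p_1(z)$. If $|y'|\le w/2$, the sensor sends ``accept'' with probability $c_1/p_1(\xi)$, which ends the reset. In all other cases it sends ``reject'', and a new round begins.

Whatever the past, a round is accepted with probability $c_1$, and $y'$ is then uniform on $[-w/2,w/2]$. The integer sent after a rejection is at most $1+\log(1+|\xi|)$. By Wald's identity, the integers after the first have expected sum at most $C$. A round can be encoded, without ambiguity, by $i+2$ binary digits. Thus, if $i_1$ is the first integer, both the entropy of the reset word and the expected increase of $\log w$ are at most $C+\E i_1$.

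\emph{Cycles.} The scheme begins with $w=1$ and a reset, and then runs in cycles. A cycle applies Lemma \ref{lem:search} to $y/w$, with $v=wn^{-1/\alpha}$. After each step the sensor says whether the rule has stopped. If it stops at step $j$, then $w$ is replaced by $ww_j$. If it has not stopped after $nT$ steps, a reset follows. This failure has probability $\eta_n=1-\sum a_j$, and $\eta_n\to\eta$. The cycle ends with a fixed number of idle steps, chosen below, in which $v=0$ and a constant symbol is sent.

At the start of each cycle, $y/w$ is uniform on $[-\frac12,\frac12]$ given all earlier symbols. Hence the words of the cycles are independent and identically distributed. Let $H_*$ be the entropy of one such word, and let $X$ be the expected decrease of $\log w$ over a cycle. Given failure, the mean of $|y|/w$ at the start of the reset is at most $CT/\eta_n$. By Jensen's inequality, the conditional mean of $i_1$ is at most $C\log(eT/\eta_n)$. Therefore
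\begin{align*}
H_*\le\sum_ja_j\log\frac1{a_j}+C\eta_n\log\frac{eT}{\eta_n},\qquad X\ge\sum_ja_j\log\frac1{w_j}-C\eta_n\log\frac{eT}{\eta_n}.
\end{align*}
Since $w_j=a_j/g_j=O(1/n)$, it follows that, as $\tau\to0$,
\begin{align}\label{cycle}
X\ge(1-\eta-o(1))\log n,\qquad H_*-X\le I(\phi)+\log\frac1\gamma+C\eta\log\frac{eT}\eta+o(1).
\end{align}
Without idle steps the mean length of a cycle is at most $nT+2/c_1=O(1/c)$, while $X\to\infty$. So, for small $\tau$, we can choose the number of idle steps such that the mean length $\Lambda$ satisfies
\begin{align}\label{pad}
X-c\le c\Lambda<X .
\end{align}

\emph{Stability.} During a cycle, $|v_k|$ is at most the larger of the values of $w$ at its two ends. The strong law of large numbers and \eqref{pad} give
\begin{align*}
\limsup_{k\to\infty}k^{-1}\log|v_k|\le-X/\Lambda<-\theta\tau\quad\text{a.s.}
\end{align*}
They also show that $y$ tends to zero along the starting times of the cycles. The variables
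\begin{align*}
\zeta_k=\sup_{k\tau\le t\le(k+1)\tau}s_\tau^{-1}\Big|\int_{k\tau}^te^{-\theta(s-k\tau)}dZ(s)\Big|
\end{align*}
are identically distributed. They are integrable by Doob's $L^p$ inequality with $1<p<\alpha$, so $\zeta_k=o(k)$ a.s. For $k\tau\le t\le(k+1)\tau$ we have $|y(t)|\le2\sum_{j\ge k}|v_j|\zeta_j$. Hence $\limsup_{t\to\infty}t^{-1}\log|x(t)|\le\theta-X/(\tau\Lambda)<0$ a.s.

\emph{Rate.} Let $N_K$ be the least number of cycles whose lengths add up to at least $K$. The word $m^K$ is determined by the initial reset, which has finite entropy, and by the first $N_K$ cycles. By Wald's identity the latter have entropy $H_*\E N_K$, and $\E N_K/K\to1/\Lambda$ by the renewal theorem. Thus
\begin{align*}
R(\tau)\le\frac{H_*}{\tau\Lambda}\le\theta\Big(1+\frac{H_*-X+c}{X-c}\Big).
\end{align*}
Now use \eqref{cycle}, let $\tau\to0$, and then let $\gamma\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:approx}
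Let $\mu$ be an admissible probability measure with $I(\mu)<\infty$, and let $\eps>0$. There is a profile with $I(\phi)\le I(\mu)+\eps$ and $\eta\log(eT/\eta)\le\eps$.
\end{lemma}

\begin{proof}
An atom would make $\chi*\mu$ unbounded, so $\mu$ has none. Since $F(t)\le Ct^{-1/\alpha}$, we have $\int\log^+t\,\mu(dt)<\infty$, and hence $\mu([T-1,\infty))\log T\to0$. Take $T$ large and then $a>0$ small. The measure $\mu'=(1-a)\mu|_{[a,T-1]}$ then has mass $1-\eta\in(0,1)$ with $\eta\log(eT/\eta)\le\eps$. Moreover, $\chi*\mu'\le(1-a)F$ and $I(\mu')\le I(\mu)$.

Fix a continuous probability density $\psi$ supported in $[0,1]$. Put $\psi_h=h^{-1}\psi(\cdot/h)$ and $\phi_h=\mu'*\psi_h$. Since $F$ is continuous and positive, $\chi*\phi_h\le(1-a/2)F$ on $[0,T]$ for small $h$. So $(\phi_h,T)$ is a profile, and the integrand in
\begin{align*}
I(\phi_h)=\iint\log\frac1{(F-\chi*\phi_h)(t+hs)}\,\psi(s)ds\,\mu'(dt)
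\end{align*}
is bounded uniformly in $h$.

Let $r\ne0$ and $s\in[0,1]$. Then $(\chi*\psi_h)(r+hs)\to\chi(r)$ as $h\to0$. Also $(\chi*\psi_h)(r+hs)\le C|r|^{-1/\alpha}$. This is immediate if $|r|>2h$, and it follows from $\chi*\psi_h\le Ch^{-1/\alpha}$ if $|r|\le2h$. Furthermore,
\begin{align*}
\iint|t-t'|^{-1/\alpha}\mu'(dt')\mu'(dt)=\frac2{p_1(0)}\int\chi*\mu'\,d\mu'<\infty .
\end{align*}
By dominated convergence, $(\chi*\phi_h)(t+hs)\to(\chi*\mu')(t)$ for $\mu'$-almost every $t$. Hence $I(\phi_h)\to I(\mu')$, and a small $h$ gives the required profile.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\theta>0$, $1<\alpha\le2$ and $|\beta|\le1$, and let $R(\tau)$ be as in Definition \ref{def:scheme}.

(i) $R(\tau)>\theta$ for every $\tau>0$.

(ii) There are constants $0<c_-\le c_+<\infty$, depending only on $\alpha$ and $\beta$, such that for all sufficiently small $\tau$,
\begin{align*}
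c_-\le\Big(\frac{R(\tau)}\theta-1\Big)\log\frac1{\theta\tau}\le c_+ .
\end{align*}

(iii) If $\beta=0$, then $0<\kappa_\alpha<\infty$ and
\begin{align*}
\lim_{\tau\to0}\Big(\frac{R(\tau)}\theta-1\Big)\log\frac1{\theta\tau}=\kappa_\alpha .
\end{align*}

The lower bounds also hold for $\liminf_{K}H(m^K)/(K\tau)$, for any scheme and any single $x_0\ne0$ such that $\sup_k|x(k\tau)|<\infty$ a.s.
\end{theorem}

\begin{proof}
Consider a scheme and an initial value as in the last sentence. Then $y_k\to0$, and so $v_k\xi_k\to0$ a.s. By the conditional Borel--Cantelli lemma, $|v_k|\ge1$ holds only finitely often a.s. Given $a\in(0,1)$, we can therefore choose $V\ge1$ such that, with probability at least $1-a$, both $|v_k|\le V$ and $|x(k\tau)|\le V$ for all $k$.

Put $\rho=K\wedge\min\{k:|v_k|>V\}$. Then $\E|y_\rho|\le|x_0|+KV\E|\xi|$, so
\begin{align*}
\E\log|y_\rho|\le-(1-a)\theta\tau K+\log V+\log(1+\E|y_\rho|)=-(1-a)\theta\tau K+O(\log K).
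\end{align*}
If $H(m^K)<\infty$, the reduction in Section 2 turns the stopped scheme into a protocol with the same cost. Lemma \ref{lem:induction}(b) gives
\begin{align*}
H(m^K)\ge H(m^\rho)\ge(1+\eps)(1-a)\theta\tau K-\lambda K-O(\log K).
\end{align*}
The resulting bound on $H(m^K)$ is trivial if this entropy is infinite. Letting $K\to\infty$ and then $a\to0$, we obtain
\begin{align}\label{lower}
\liminf_{K\to\infty}\frac{H(m^K)}{K\tau}\ge\theta+\frac{\kappa'\theta}{\log(1/\lambda)}-\frac\lambda\tau,\qquad0<\lambda<\lambda_0 .
\end{align}
For fixed $\tau$, the right side exceeds $\theta$ when $\lambda$ is small. This proves (i).

For small $\tau$, put $\ell=\log\frac1{\theta\tau}$ and $\lambda=\theta\tau/\ell^2$. The right side of \eqref{lower} is then $\theta(1+(\kappa'+o(1))/\ell)$. This gives the lower bound in (ii). Lemma \ref{lem:scheme}, applied to any one profile, gives the upper bound.

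If $\beta=0$, every $\kappa'\in(0,\kappa_\alpha)$ is allowed in \eqref{lower}. So the lower limit in (iii) is at least $\kappa_\alpha$, and $\kappa_\alpha<\infty$ by (ii). By Lemmas \ref{lem:scheme} and \ref{lem:approx}, the upper limit is at most $I(\mu)$ for every admissible probability measure $\mu$. Hence the limit equals $\kappa_\alpha$, which is positive by (ii).
\end{proof}

\begin{remark}
(i) Entropy is a lower bound for the expected length of any uniquely decodable code, so the lower bounds apply to fixed-length and variable-length transmission alike. The upper bound concerns entropy, not the size of the alphabet. It can be approached without delay when many independent loops share a link and their symbols are compressed jointly at each sampling time.

(ii) The bounds are unchanged if $x_0$ is random, nonzero and independent of $Z$, with $\E\log^+|x_0|<\infty$. For the upper bound, only the initial reset depends on $x_0$. For the lower bound, condition on $x_0$ and use Fatou's lemma.

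(iii) For $\beta\ne0$ the controller can reverse the skewness by changing the sign of $u_k$, and the proof of \eqref{firstpass} does not apply. In that case we determine the order of the second term but not its constant.
\end{remark}

The theorem can be restated as a bound on the sampling period.

\begin{corollary}\label{cor}
Let $\tau_\eps=\sup\{\tau:R(\tau)\le(1+\eps)\theta\}$. As $\eps\to0$, $\log\frac1{\theta\tau_\eps}$ has exact order $1/\eps$. If $\beta=0$, and in particular for Brownian noise, then
\begin{align*}
\theta\tau_\eps=\exp\Big(-\frac{\kappa_\alpha+o(1)}\eps\Big).
\end{align*}
\end{corollary}

\begin{proof}
The right side of \eqref{lower} increases with $\tau$, so $\inf_{\tau\ge\tau_0}R(\tau)>\theta$ for every $\tau_0>0$. Hence $\tau_\eps\to0$, and parts (ii) and (iii) of Theorem \ref{thm:main} apply.
\end{proof}

We now return to the proportional law \eqref{zhang}. The next theorem covers every quantized version of it that keeps the sign of the sample and does not increase its modulus.

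\begin{theorem}\label{thm:prop}
Let $b\ne0$ and $x_0\ne0$. Suppose that a scheme satisfies, almost surely, $\sup_k|x(k\tau)|<\infty$ and $0<u_k/(b\,x(k\tau))\le1$ for all $k\ge0$. Then
\begin{align*}
\liminf_{K\to\infty}\frac{H(m^K)}{K\tau}\ge\alpha\theta-C|b|^{1+\alpha}\tau^{1/\alpha}.
\end{align*}
\end{theorem}

\begin{proof}
Replacing $(Z,u,b)$ by $(-Z,-u,-b)$ if necessary, assume $b>0$. Then $r_k=|y_k|$ satisfies
\begin{align*}
r_{k+1}=\big|r_k+|v_k|\xi_k\big|,\qquad0<|v_k|/r_k\le a:=b\tau^{1/\alpha}.
\end{align*}
We run the volume argument with the weight $h(r)=r^{\alpha-1}$, familiar from the theory of stable processes killed at the origin (see Port \cite{Port}). For $v>0$, the transition $r\mapsto|r+v\xi|$ sends the measure $h(r)dr$ on $(0,\infty)$ to the measure with density
\begin{align*}
h_v(r)=\E\big[(r-v\xi)_+^{\alpha-1}+(-r-v\xi)_+^{\alpha-1}\big].
\end{align*}
For $\alpha<2$, the identity $\int_0^\infty(e^{-izs}-1)z^{-\alpha}dz=\Gamma(1-\alpha)(is)^{\alpha-1}$ gives
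\begin{align*}
s_+^{\alpha-1}=\frac{\Gamma(\alpha)}\pi\int_0^\infty\Re\big[e^{i\pi\alpha/2}(e^{-izs}-1)\big]z^{-\alpha}dz .
\end{align*}
For $\alpha=2$ one adds $s/2$ on the right, which contributes nothing below because $\E\xi=0$. By Fubini's theorem,
\begin{align*}
h_1(r)-h(r)=\frac{2\Gamma(\alpha)}\pi\,\Re\Big[e^{i\pi\alpha/2}\int_0^\infty G(z)\cos(zr)\,dz\Big],\qquad G(z)=\frac{e^{-(1-i\widetilde\beta)z^\alpha}-1}{z^\alpha}.
\end{align*}
Since $\alpha>1$, we have $G'(0+)=0$ and $G''\in L^1(0,\infty)$. Two integrations by parts give $|h_1(r)-h(r)|\le C_2r^{-2}$, with $C_2$ depending only on $\alpha,\beta$. By scaling,
\begin{align}\label{weight}
h_v(r)\le h(r)\big(1+C_2(v/r)^{1+\alpha}\big).
\end{align}

Put $\Psi(s)=\log(1+C_2|s|^{-1-\alpha})$ and $L_k=\Psi(r_{k+1}/|v_k|)=\Psi(r_k/|v_k|+\xi_k)$. Note that $\Psi\in L^1\cap L^2$. For $s>0$ we have $\E\Psi(s+\xi)\le C_3s^{-1-\alpha}$. Indeed, $\Psi(s+\xi)\le Cs^{-1-\alpha}$ where $|s+\xi|\ge s/2$, and the density of $\xi$ is at most $Cs^{-1-\alpha}$ elsewhere. So the $L_k$ have conditional means at most $C_3a^{1+\alpha}$ and uniformly bounded second moments. For $\eps>0$, let
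\begin{align*}
\mathcal A_K=\Big\{r_1\ge\eps,\quad r_K\le e^{-(\theta\tau-\eps)K},\quad\sum_{1\le k<K}L_k\le(C_3a^{1+\alpha}+\eps)K\Big\}.
\end{align*}
By Chebyshev's inequality and the boundedness of the samples, $\PP(\mathcal A_K)\to\PP(r_1\ge\eps)$.

Since $v_0\ne0$, the density of $r_1$ on $[\eps,\infty)$ is at most $C_\eps h$ for some $C_\eps$ independent of $K$. Fix a word $\nu$ of length $K$. On $\{m^K=\nu\}$, the sequence $r_k$ agrees with the chain driven by the constants $|v_k|$ that $\nu$ determines. Applying \eqref{weight} at each step of that chain gives
\begin{align*}
\E\big[e^{-\sum_{1\le k<K}L_k};\ m^K=\nu,\ r_1\ge\eps,\ r_K\le s\big]\le C_\eps\int_0^sh(r)dr\le C_\eps s^\alpha .
\end{align*}
Hence $\PP(m^K=\nu,\ \mathcal A_K)\le C_\eps e^{-dK}$ for every $\nu$, where $d=\alpha\theta\tau-C_3a^{1+\alpha}-3\eps$. Conditioning on whether $\mathcal A_K$ occurs gives
\begin{align*}
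H(m^K)\ge\PP(\mathcal A_K)\log\frac{\PP(\mathcal A_K)}{C_\eps e^{-dK}} .
\end{align*}
Divide by $K\tau$, let $K\to\infty$, and then let $\eps\to0$. Since $a^{1+\alpha}/\tau=b^{1+\alpha}\tau^{1/\alpha}$, the result follows.
\end{proof}

\begin{remark}
In the regime of Mao \cite{Mao16} and Zhang \cite{Zhang}, where $b$ is fixed and $\tau\to0$, Theorem \ref{thm:prop} shows that such quantized laws exceed the optimal rate by a factor of at least $\alpha-o(1)$. For Brownian noise this factor is $2-o(1)$. The scheme of Lemma \ref{lem:scheme} avoids the loss by keeping the intensity constant while the state passes near the origin. It lowers the intensity only after a sample falls much closer to zero than the size of one step.
\end{remark}

\section{Numerical bounds for the constant}

We have no closed form for $\kappa_\alpha$. In this section, where $\beta=0$, we give explicit lower bounds and work out a Brownian example.

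\begin{proposition}
For $1<\alpha\le2$,
\begin{align*}
\kappa_\alpha\ge\max\Big\{1,\ \frac{2-\alpha}{\alpha(\alpha-1)}\Big\}.
\end{align*}
\end{proposition}

\begin{proof}
Fix a profile, $\gamma\in(0,\frac12)$ and $s\in(0,1)$. Follow the quantity $\int(Q-s)_+dy$ for the surviving density $Q$ in the proof of Lemma \ref{lem:search}. It starts at $1-s$. Neither convolution nor removal of mass increases it. By \eqref{Qj}, for large $n$ the removal at step $j$ lowers it by exactly $a_j$ whenever $(1-2\gamma)f(t_j)>s$. Letting $n\to\infty$ and then $\gamma\to0$, we get $\int_{\{f>s\}}\phi\le1-s$. Therefore
\begin{align*}
I(\phi)=\int_0^1\Big(\int_{\{f\le s\}}\phi\Big)\frac{ds}s\ge\int_\eta^1\frac{s-\eta}s\,ds=1-\eta\log\frac e\eta .
\end{align*}
Lemma \ref{lem:approx} now gives $\kappa_\alpha\ge1$.

Next put $t_0=p_1(0)^\alpha$ and $d=1-1/\alpha$, so that $F(t)\le\min\{1,(t_0/t)^{1/\alpha}\}$. Let $\mu$ be an admissible probability measure. Integrating $\chi*\mu\le F$ over $[0,t]$, for $t\ge t_0$, gives $\int(t-s)_+^d\mu(ds)\le t^d-t_0^d/\alpha$. Since $1-(1-z)_+^d\le\min\{1,z\}$ for $z\ge0$, it follows that
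\begin{align*}
\int\min\{1,s/t\}\,\mu(ds)\ge\alpha^{-1}(t_0/t)^d .
\end{align*}
Integrating against $dt/t$ over $[t_0,\infty)$ yields $1+\int\log^+(s/t_0)\mu(ds)\ge1/(\alpha-1)$. The second bound follows, because $I(\mu)\ge\int\log(1/F)d\mu\ge\alpha^{-1}\int\log^+(s/t_0)\mu(ds)$.
\end{proof}

Finally, let $\alpha=2$, and let $\mu$ be the law of the first passage time $S$ of $Z=\sqrt2B$ to the level $\frac12$. By the strong Markov property, $(\chi*\mu)(t)=p_t(\frac12)\le F(t)$, so $\mu$ is admissible. We may write $S=1/(8N^2)$ with $N$ standard normal, and then $p_S(y)=\sqrt{2/\pi}\,|N|e^{-2y^2N^2}$. Jensen's inequality, applied to the integral over $|y|\le\frac12$, gives
\begin{align*}
F(S)-p_S(\tfrac12)\ge\sqrt{2/\pi}\,|N|\,e^{-N^2/6}\big(1-e^{-N^2/3}\big).
\end{align*}
Recall that $\E\log|N|=-(\gamma_E+\log2)/2$, where $\gamma_E$ is Euler's constant. Expanding the logarithm of the last factor, we obtain
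\begin{align*}
\kappa_2\le I(\mu)\le\frac{\gamma_E+\log\pi}2+\frac16+\sum_{k\ge1}\frac1{k\sqrt{1+2k/3}} .
\end{align*}
The first four terms of the series add up to less than $1.425$. By convexity, the rest is at most $\int_{9/2}^\infty s^{-1}(1+2s/3)^{-1/2}ds=\log3$. Hence
\begin{align*}
1\le\kappa_2<3.56 .
\end{align*}
By Corollary \ref{cor}, for all small $\eps$, stabilization by Brownian noise at entropy rate at most $(1+\eps)\theta$ requires $\theta\tau\le e^{-(1-o(1))/\eps}$. By Theorem \ref{thm:main}, it is possible with $\theta\tau=e^{-3.56/\eps}$.

\begin{thebibliography}{99}
\bibitem{BL} R. W. Brockett and D. Liberzon, Quantized feedback stabilization of linear systems, IEEE Trans. Automat. Control 45 (2000), 1279--1289.
\bibitem{KPRR} V. Kostina, Y. Peres, M. Z. R\'acz and G. Ranade, Rate-limited control of systems with uncertain gain, Proc. 54th Allerton Conference on Communication, Control, and Computing, 2016.
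\bibitem{Mao07} X. Mao, Stochastic Differential Equations and Applications, 2nd ed., Horwood, 2007.
\bibitem{Mao16} X. Mao, Almost sure exponential stabilization by discrete-time stochastic feedback control, IEEE Trans. Automat. Control 61 (2016), 1619--1624.
\bibitem{NE} G. N. Nair and R. J. Evans, Stabilization with data-rate-limited feedback: tightest attainable bounds, Systems Control Lett. 41 (2000), 49--56.
\bibitem{Num} E. Nummelin, A splitting technique for Harris recurrent Markov chains, Z. Wahrsch. Verw. Gebiete 43 (1978), 309--318.
\bibitem{OI} K. Okano and H. Ishii, Stabilization of uncertain systems using quantized and lossy observations and uncertain control inputs, arXiv:1506.03518.
\bibitem{Port} S. C. Port, Hitting times and potentials for recurrent stable processes, J. Analyse Math. 20 (1967), 371--395.
\bibitem{RS} G. Ranade and A. Sahai, Control capacity, arXiv:1701.04187.
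\bibitem{Sato} K. Sato, L\'evy Processes and Infinitely Divisible Distributions, Cambridge University Press, 1999.
\bibitem{TM} S. Tatikonda and S. Mitter, Control under communication constraints, IEEE Trans. Automat. Control 49 (2004), 1056--1068.
\bibitem{Wen} Z. Wen, X. Mao, Y. Liu and H. Zhou, Exact sampling thresholds for a scalar linear system with Brownian feedback based on discrete observations, arXiv:2612.11448.
\bibitem{Zhang} X. Zhang, Almost sure exponential stabilization of linear stochastic systems driven by a general $\alpha$-stable process via discrete-time state feedback, arXiv:2611.04340.
\bibitem{Zol} V. M. Zolotarev, One-dimensional Stable Distributions, American Mathematical Society, 1986.
\end{thebibliography}

\end{document}
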